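# IMPROVING ALL *L*-STATISTICS WITH ONE KERNEL: THE CRITICAL DEGREE IS SEVEN

Claude

*Autonomous unpublished manuscript*

A generalized $L$-statistic applies the weights of an ordinary $L$-statistic to the ordered values of a kernel. For samples from a continuous positive density symmetric about an unknown center, we ask whether one kernel can preserve the parameter estimated by every $L$-statistic, never raise its asymptotic variance, and sometimes lower it. A translation equivariant kernel of degree $m$ with this property is shown to exist if and only if $m\ge7$. The kernel of degree seven is explicit, and the lower bound rests on the $E_8$ lattice. Seven is also the least degree at which a $U$-statistic with a translation equivariant kernel of linear growth can asymptotically dominate the sample mean. When the Fisher information is finite, a fixed sequence of kernels brings every location $L$-statistic with nonnegative symmetric weights to the information bound in the limit.

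*Key words and phrases.* Generalized $L$-statistics, $U$-statistics, influence curves, asymptotic admissibility, symmetry, $E_8$ lattice.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from $F$, with sample distribution function $F_n$. For a kernel $h(x_1,\dots,x_m)$ of degree $m$, not necessarily symmetric in its arguments, let $H_n$ be the empirical distribution of the values $h(X_{i_1},\dots,X_{i_m})$ over ordered $m$-tuples of distinct indices. Serfling (1984) obtained generalized $L$-, $M$- and $R$-statistics by keeping a classical functional $T$ and passing from $T(F_n)$ to $T(H_n)$.

In familiar examples this passage gains at some distributions and loses at others. The kernel $\frac12(x_1+x_2)$ turns the median into the Hodges–Lehmann estimator. It multiplies the asymptotic variance by $2/3$ at the normal distribution and by $4/3$ at the Laplace. We ask whether a loss is unavoidable. *If $F$ is symmetric about an unknown center, can $H_n$ be better than $F_n$ for all $T$ and all $F$ at once?*

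It can. Let $s(x_1,x_2,x_3)$ be the sign of the mean minus the median of a triple, and put

$$
h(x_1,\dots,x_7)=\begin{cases}x_6,& s(x_1,x_2,x_3)\,s(x_4,x_5,x_6)<0,\\ x_7,&\text{otherwise.}\end{cases}\tag{1.1}
$$

For symmetric $F$, under the regularity conditions of Section 2, $T(H_n)$ estimates $T(F)$ with asymptotic variance no larger than that of $T(F_n)$. The mean, the median and each symmetrically trimmed mean are strictly improved at some $F$. Our main result is that *no translation equivariant kernel with fewer than seven arguments is such an improvement.* The obstruction is an identity obtained by summing over the $E_8$ lattice.

Other ways of exploiting symmetry are well known.

- The normal scores $R$-estimator is never less efficient than the mean, by the inequality of Chernoff and Savage (1958).
- Adaptive estimators attain the information bound (Sacks, 1975; Stone, 1975).
- Distribution functions and quantiles can be estimated by symmetrization, efficiently so if the center is estimated adaptively (Schuster, 1975; Lo, 1985; Cohen, Lo and Singh, 1985).
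- Observations can be reweighted to use statistics of known expectation (Qin and Lawless, 1994). Yuan et al. (2012) and Tan and Peng (2014) apply this to $U$- and $L$-statistics.

The last idea is the closest to (1.1), which uses as a control variate the triples statistic of Davis and Quade (1978) and Randles et al. (1980). In (1.1), however, the whole adjustment is made by one fixed kernel, and $H_n$ remains exactly unbiased for $F$. We know of no earlier work on whether this is possible or on the degree it requires.

The closest relative of the lower bound is the theorem of Kagan, Linnik and Rao (1965). It implies that at any *one* nonnormal $F$ of finite variance, the mean of three observations can be improved by an equivariant estimator. Here the same kernel must serve for every symmetric $F$.

Section 2 formulates the problem and derives the influence curves. Section 3 determines the critical degree. Section 4 treats the gain available from higher degrees, and Section 5 contains complements.

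## 2. Faithful kernels: formulation and influence curves

Let $\mathcal F$ be the class of distributions with a continuous, everywhere positive density $f$ symmetric about some point $\theta$. Let $\mathcal F_0$ consist of its members with all moments finite. All kernels are Borel functions.

We consider the $L$-functionals

$$
T(F)=\int_0^1F^{-1}(t)J(t)\,dt+\sum_j a_jF^{-1}(p_j),
$$

where the sum is finite, $0<p_j<1$, and $J$ is of one of two kinds. If $J$ is bounded, continuous a.e., and zero near 0 and 1, put $\mathcal F(T)=\mathcal F$. Otherwise we require $J$ to be continuous on $[0,1]$, and $\mathcal F(T)$ consists of the $F\in\mathcal F$ with $\int[F(1-F)]^{1/2}<\infty$. We call $T$ a *location* $L$-functional if its weights are nonnegative, symmetric about $\frac12$, and of total mass one.

With $\xi_j=F^{-1}(p_j)$, the influence curve of $T$ is

$$
b(x)=\int[F(y)-1\{x\le y\}]\,\mu(dy),\qquad \mu(dy)=J(F(y))\,dy+\sum_j\frac{a_j}{f(\xi_j)}\delta_{\xi_j}(dy).\tag{2.1}
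$$

It belongs to $L_0^2(F)$, the space of square integrable functions with mean zero. The asymptotic variance of $T(F_n)$ is $\sigma^2(T,F)=\|b\|^2$.

Let $H_F$ be the distribution of $h(X_1,\dots,X_m)$. Since quantiles are $L$-functionals, $T(H_n)$ and $T(F_n)$ estimate the same parameter for all $T$ and $F$ exactly when

$$
H_F=F\quad\text{for all }F\in\mathcal F.
$$

We call such a kernel *faithful*. For a faithful kernel and $F\in\mathcal F(T)$, Serfling (1984, (3.7) and Lemma 3.5) gives

$$
T(H_n)-T(F)=\int b\,dH_n+o_p(n^{-1/2}).\tag{2.2}
$$

The integral is a $U$-statistic. By the central limit theorem of Hoeffding (1948), $n^{1/2}[T(H_n)-T(F)]$ is therefore asymptotically normal with variance $\sigma^2(T,h,F)=\|A_Fb\|^2$, where

$$
(A_Fb)(x)=\sum_{i=1}^mE\{b(h(X_1,\dots,X_m))\mid X_i=x\}.\tag{2.3}
$$

Thus the kernel acts on influence curves through an operator $A_F$ that does not depend on $T$. Projections on different $X_i$ are orthogonal, so $A_F$ has norm at most $m^{1/2}$ on $L^2_0(F)$.

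Call a faithful kernel *harmless* if $\sigma^2(T,h,F)\le\sigma^2(T,F)$ for all $T$ and all $F\in\mathcal F(T)$. Call it *improving* if, in addition, the inequality is sometimes strict. The influence curves of finite combinations of quantiles are dense in $L_0^2(F)$. Hence

$$
h\text{ is harmless if and only if }\|A_F\|\le1\text{ for all }F\in\mathcal F.\tag{2.4}
$$

Write $ax+c$ for the vector with coordinates $ax_i+c$. A kernel is *translation equivariant* if $h(x+c)=h(x)+c$, and *affine equivariant* if $h(ax+c)=ah(x)+c$ for all $a\ne0$. A function $g$ is *invariant* if $g(x+c)=g(x)$.

We now compute $A_F$ for a family of kernels containing (1.1). A *skewness sign* of degree $d$ is a function $s:\mathbb R^d\to\{-1,0,1\}$ which is symmetric in its arguments, is nonzero a.e., and satisfies

$$
s(ax+c)=\operatorname{sgn}(a)\,s(x),\qquad a\neq0.\tag{2.5}
$$

Write $s'=s(x_1,\dots,x_d)$ and $s''=s(x_{d+1},\dots,x_{2d})$. Let $h_s$ equal $x_{2d}$ if $s's''<0$, and $x_{2d+1}$ otherwise. This kernel is affine equivariant, and for any function $b$ we have, a.e.,

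$$
b(h_s)=\tfrac12[b(x_{2d})+b(x_{2d+1})]+\tfrac12s's''[b(x_{2d+1})-b(x_{2d})].\tag{2.6}
$$

Under $F\in\mathcal F$, the factor $s'$ has mean zero and is independent of the other factors. So $h_s$ is faithful.

Put $s_F(x)=E\,s(x,X_2,\dots,X_d)$. This function is odd about $\theta$, and $d\|s_F\|^2\le1$ by orthogonality of projections. The first term of (2.6) contributes $b$ to (2.3). The second contributes $-\frac12\langle b,s_F\rangle s_F$ for each $i\le d$, and zero for each $i>d$. Therefore

$$
A_Fb=b-\tfrac d2\langle b,s_F\rangle s_F,\tag{2.7}
$$

$$
\|A_Fb\|^2=\|b\|^2-\Big(d-\tfrac{d^2}4\|s_F\|^2\Big)\langle b,s_F\rangle^2\le\|b\|^2-\tfrac{3d}4\langle b,s_F\rangle^2.\tag{2.8}
$$

## 3. The critical degree

Adding unused arguments to a kernel does not change $H_n$. The next two theorems therefore show that a translation equivariant improving kernel of degree $m$ exists if and only if $m\ge7$.

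**THEOREM 3.1.** *The kernel* (1.1) *is affine equivariant, faithful and improving. At the Laplace distribution it strictly reduces the asymptotic variance for every location $L$-functional other than the median. For the median it does so at the normal distribution.*

**THEOREM 3.2.** *Let $h$ be a translation equivariant kernel of degree $m\le6$.*

(i) *Suppose that $|h(x)|\le C(1+|x|)$ and that, for every $F\in\mathcal F_0$, the $U$-statistic with kernel $h$ has asymptotic variance at most $\operatorname{Var}_FX$. Then it has the same influence curve as the sample mean at every $F\in\mathcal F$ with finite variance.*

(ii) *Suppose that $h$ is faithful and harmless. Then $A_F$ is the identity for every $F\in\mathcal F$. Consequently $T(H_n)-T(F_n)=o_p(n^{-1/2})$ for all $T$ and all $F\in\mathcal F(T)$.*

Part (i) does not assume faithfulness. By Theorem 3.1 with $J\equiv1$, it too fails at degree seven.

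**PROOF OF THEOREM 3.1.** By Section 2, only strictness remains. By (2.8), it suffices to show that $\langle b,s_F\rangle\ne0$. For the triples sign,

$$
s(x_1,x_2,x_3)=\sum_{i=1}^3\operatorname{sgn}(x_1+x_2+x_3-3x_i),
$$

and so

$$
s_F(x)=E\operatorname{sgn}(X_2+X_3-2x)+2E\operatorname{sgn}(x+X_2-2X_3).\tag{3.1}
$$

Let $f(x)=\frac12e^{-|x|}$. For $x>0$, the two expectations in (3.1) are $(1+x)e^{-2x}-1$ and $1-\frac43e^{-x/2}+\frac13e^{-x}$. Putting $W(x)=2\int_x^\infty s_F\,dF$, we find

$$
e^{3x/2}W(x)=e^{x/2}+\tfrac13e^{-x/2}+\big(\tfrac49+\tfrac x3\big)e^{-3x/2}-\tfrac{16}9 .
$$

The right side and its derivative vanish at zero. Its second derivative is $\frac14e^{x/2}+\frac1{12}e^{-x/2}+\frac34xe^{-3x/2}>0$. Thus $W(0)=0$ and $W>0$ on $(0,\infty)$. For a location $L$-functional, $b$ is odd a.e. and $db=\mu\ge0$. Hence

$$
\langle b,s_F\rangle=\int_{(0,\infty)}W\,d\mu .
$$

This is positive unless $\mu$ is concentrated at zero, that is, unless $T$ is the median.

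For the median at the standard normal, $b$ is a multiple of $\operatorname{sgn}$. Centered jointly normal variables with correlation $\rho$ satisfy $E\operatorname{sgn}U\operatorname{sgn}V=(2/\pi)\arcsin\rho$. So (3.1) gives

$$
\langle\operatorname{sgn},s_F\rangle=\tfrac2\pi\big[2\arcsin(1/\sqrt6)-\arcsin(2/\sqrt6)\big]<0,
$$

by strict convexity of the arcsine on $[0,1]$. □

To prove Theorem 3.2 we may take $m=6$. Write $S(x)=x_1+\dots+x_6$. Let $G^6$ denote the sixfold product of a measure $G$, let $D_aG$ be the image of $G$ under $x\mapsto ax$, and let $\gamma_v=N(0,v)$.

Call a finite signed measure $M$ on $\mathbb R^6$ *balanced* if its absolute moments are all finite and

$$
\int S\,g\,dM=0\quad\text{for every invariant Borel }g\text{ of polynomial growth.}
$$

The measure $\gamma_v^6$ is balanced, because the normal sample mean is independent of the residuals. Dilations of balanced measures are balanced. So are convolutions: write $S(x+y)=S(x)+S(y)$, and note that $g(x+y)$ is invariant in each of $x$ and $y$.

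By the theorem of Kagan, Linnik and Rao (1965), no nondegenerate nonnormal distribution $G$ makes $G^6$ balanced. The first lemma shows that a positive combination of three product measures, one of them signed, can be balanced.

**LEMMA 3.1.** *For $0<q<\frac12$, let*

$$
\lambda_1=\sum_{k\in\mathbb Z}q^{k^2}\delta_k,\qquad \lambda_2=\sum_{k\in\mathbb Z}(-1)^kq^{k^2}\delta_k,\qquad \lambda_3=\sum_{k\in\mathbb Z+1/2}q^{k^2}\delta_k .
$$

*Their total masses $z_1,z_2,z_3$ are positive. With $G_i=\lambda_i/z_i$, the measure $M=\sum_{i=1}^3z_i^8\,G_i^6$ is balanced.*

**PROOF.** Positivity is clear, since $z_2\ge1-2q$. Put $\Sigma(x)=x_1+\dots+x_8$ and consider the $E_8$ lattice (Conway and Sloane, 1999, Chapter 4),

$$
\Gamma=\{x\in\mathbb Z^8\cup(\mathbb Z+\tfrac12)^8:\ \Sigma(x)\in2\mathbb Z\}.
$$

Give each $x\in\Gamma$ the mass $q^{|x|^2}$. Let $g(x_1,\dots,x_6)$ be invariant and of polynomial growth.

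The orthogonal reflection in the hyperplane $\Sigma=0$ subtracts $\Sigma(x)/4$ from every coordinate. Since $\Sigma(x)/4\in\frac12\mathbb Z$ on $\Gamma$, and since $\Sigma$ merely changes sign, the reflection preserves $\Gamma$. It also preserves $g$. Hence $\Sigma g$ has integral zero.

Changing the signs of both $x_7$ and $x_8$ also preserves $\Gamma$, because $x_7+x_8$ is an integer. Hence $(x_7+x_8)g$ has integral zero. By subtraction, the marginal of the first six coordinates is balanced.

It remains to identify this marginal. On $\mathbb Z^8$, the indicator that $\Sigma$ is even equals $\frac12[1+\prod(-1)^{x_i}]$. Summing over $x_7,x_8$ gives $\frac12(z_1^2\lambda_1^6+z_2^2\lambda_2^6)$. On $(\mathbb Z+\frac12)^8$, changing the sign of $x_8$ changes the parity of $\Sigma$, so the contribution is $\frac12z_3^2\lambda_3^6$. The marginal is thus $M/2$. □

**REMARK 3.1.** We shall twice use the following fact. Start from a symmetric density which has all moments and is bounded away from zero on $[-1,1]$. Add to it, on that interval, small even polynomials with integral zero. For each $N$, the moment vectors $(\mu_2,\dots,\mu_{2N})$ of the resulting densities fill a neighborhood of the original one, because $1,x^2,\dots,x^{2N}$ are linearly independent on $[-1,1]$. The same then holds for the cumulant vectors $(\kappa_2,\dots,\kappa_{2N})$.

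**LEMMA 3.2.** *Let $r$ be an invariant Borel function on $\mathbb R^6$ with $|r(x)|\le C(1+|x|)$, and put $Q(F)=\int S\,r\,dF^6$. Suppose that $Q(F)\le0$ for every $F\in\mathcal F_0$ centered at zero. Then $Q(F)=0$ for every distribution $F$ which is symmetric about zero and has a density and finite variance.*

**PROOF.** Define $Q$ on signed measures by the same formula. For $v>0$, let $R_v=(Sr)*\gamma_v^6$. This function extends to an entire function. Each of its partial derivatives is continuous in $(v,y)$ and is $O(1+|y|^2)$ on $\mathbb R^6$, locally uniformly in $v$.

Let $G$ be any signed measure of total mass one, symmetric about zero, with all absolute moments finite. Taylor's formula gives, for each $l$,

$$
Q(\gamma_v*D_\varepsilon G)=\int R_v(\varepsilon y)\,dG^6(y)=\sum_{k=0}^l\varepsilon^kP_k(v;G)+O(\varepsilon^{l+1}),\tag{3.2}
$$

locally uniformly in $v$. Here $P_k$ is a polynomial in the moments of $G$, and hence in its formally defined cumulants $\kappa_2,\kappa_4,\dots$. It is homogeneous of weight $k$ when $\kappa_j$ has weight $j$, and its coefficients are continuous in $v$.

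We claim that all these polynomials vanish. If not, let $k$ be the least index such that $P_k(v;\cdot)\not\equiv0$ for some $v>0$. Fix such a $v$, put $P=P_k(v;\cdot)$, and choose $N\ge2$ with $2N\ge k$.

*Step 1: $P$ does not involve $\kappa_2$.* For $u>0$,

$$
\gamma_v*D_\varepsilon(\gamma_u*G)=\gamma_{v+\varepsilon^2u}*D_\varepsilon G .
$$

Apply (3.2) to both sides. The terms of order below $k$ vanish for every value of the normal variance. Dividing by $\varepsilon^k$ and letting $\varepsilon\downarrow0$, we get $P(\gamma_u*G)=P(G)$. Convolution with $\gamma_u$ adds $u$ to $\kappa_2$ and leaves the other cumulants fixed. By Remark 3.1 the equality is a polynomial identity, which proves the assertion.

*Step 2: $P\le0$ at every real argument.* If $G$ is a probability measure, then $\gamma_v*D_\varepsilon G\in\mathcal F_0$, so $P(G)\le0$ by (3.2). Remark 3.1, applied to the normal density, shows that $P\le0$ for all $(\kappa_4,\dots,\kappa_{2N})$ near the origin. Weighted homogeneity extends the inequality to all real vectors. In particular, $P(G)\le0$ for signed $G$ as well.

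*Step 3: $P\equiv0$.* Fix $a_1,\dots,a_N>0$. For $\mathbf i\in\{1,2,3\}^N$, put

$$
G_{\mathbf i}=D_{a_1}G_{i_1}*\dots*D_{a_N}G_{i_N},\qquad \pi_{\mathbf i}=(z_{i_1}\cdots z_{i_N})^8>0 .
$$

By Lemma 3.1, the measure

$$
\gamma_v^6*D_{\varepsilon a_1}M*\dots*D_{\varepsilon a_N}M=\sum_{\mathbf i}\pi_{\mathbf i}\,(\gamma_v*D_\varepsilon G_{\mathbf i})^6
$$

is balanced. Thus $\sum\pi_{\mathbf i}Q(\gamma_v*D_\varepsilon G_{\mathbf i})=0$, and (3.2) yields $\sum\pi_{\mathbf i}P(G_{\mathbf i})=0$. By Step 2, every term vanishes.

Take $\mathbf i=(3,\dots,3)$ and let $q\downarrow0$. The moments of $G_3$ tend to those of the uniform distribution on $\{-\frac12,\frac12\}$. Its even cumulants $c_{2j}$ are all nonzero, as one sees by expanding

$$
\log\cosh(t/2)=\sum_{i\ge0}\log\Big(1+\frac{t^2}{(2i+1)^2\pi^2}\Big).
$$

So $P$ vanishes at all the points

$$
\kappa_{2j}=c_{2j}\,(a_1^{2j}+\dots+a_N^{2j}),\qquad 1\le j\le N.
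$$

At distinct positive $a_i$, the Jacobian of this map is a nonzero multiple of a Vandermonde determinant. Hence $P$ vanishes on an open set, a contradiction. This proves the claim.

For compactly supported $G$, the Taylor series of $R_v$ may be integrated termwise, giving $Q(\gamma_v*G)=0$. Every symmetric density with finite variance is a limit of such densities in $L^1((1+x^2)\,dx)$, and $Q$ is continuous in that norm. □

**PROOF OF THEOREM 3.2(i).** Take $\theta=0$, and put $r=h-S/6$, which is invariant. The influence curve of the $U$-statistic is $x+\rho_F(x)$, where

$$
\rho_F(x)=\sum_{i=1}^6\big[E(r\mid X_i=x)-Er\big].
$$

Its asymptotic variance is therefore

$$
\operatorname{Var}_FX+2Q(F)+\|\rho_F\|^2 .
$$

The hypothesis gives $2Q(F)+\|\rho_F\|^2\le0$ on $\mathcal F_0$. By Lemma 3.2, $Q(F)=0$ there, and hence $\rho_F=0$.

Finally, $\|\rho_F\|^2$ is the integral against $F^{12}$ of a fixed function of quadratic growth. It is thus continuous in $L^1((1+x^2)\,dx)$, and the conclusion extends to all $F\in\mathcal F$ with finite variance. □

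For part (ii) we first identify the form of a faithful kernel.

**LEMMA 3.3.** *A faithful kernel satisfies $H_F=F$ for every symmetric $F$ with a density. Moreover, $h(x)\in\{x_1,\dots,x_m\}$ for almost every $x$.*

**PROOF.** The first assertion follows by approximating $F$ in total variation by $F*\gamma_v$.

For the second, let $I_1\times\dots\times I_m$ be a dyadic cube and put $U=\bigcup I_j$. Take $F$ uniform on $U\cup(2c-U)$. Then $h(x)\in U\cup(2c-U)$ for almost every $x$ in the cube. Using two values of $c$ far apart, we get $h(x)\in U$. So $\min_j|h(x)-x_j|$ is a.e. at most the side of the cube, which can be made arbitrarily small. □

**PROOF OF THEOREM 3.2(ii).** Consider the set where the coordinates of $x$ are distinct and $h(x)$ is one of them. It has full measure and is preserved by $x\mapsto x+c$. Put $w_j(x)=1\{h(x)=x_j\}-\frac16$ on this set, and $w_j=0$ elsewhere. The $w_j$ are bounded and invariant, and they sum to zero. With $X=(X_1,\dots,X_6)$, Lemma 3.3 gives

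$$
\sum_jE_F\,w_j(X)\psi(X_j)=0\tag{3.3}
$$

for every symmetric $F$ with a density and every $\psi\in L^1(F)$.

For finite signed measures $\nu$ and $G$, define

$$
\beta(\nu,G)=\sum_{i\ne j}\int w_j(x)\,\nu(dx_i)\,\nu(dx_j)\prod_{l\ne i,j}G(dx_l).
$$

Let $F\in\mathcal F$ and $b\in L_0^2(F)$, and write $bF$ for the measure $b\,dF$. Since $b(h(x))=\sum_j(w_j(x)+\frac16)b(x_j)$ a.e., we have

$$
\langle b,A_Fb-b\rangle=\sum_{i,j}E\,w_j(X)b(X_i)b(X_j)=\beta(bF,F).\tag{3.4}
$$

The diagonal terms cancel by (3.3) with $\psi=b^2$. By (2.4),

$$
2\beta(bF,F)+\|A_Fb-b\|^2=\|A_Fb\|^2-\|b\|^2\le0.\tag{3.5}
$$

Take $\theta=0$. By (3.5) and linearity of $A_F$, it suffices to prove $\beta(bF,F)=0$ for even $b$ and for odd $b$.

*Even $b$.* By continuity we may assume $b$ bounded. Apply (3.3) to the symmetric distribution $(1+\varepsilon b)F$, with $\psi=b$, and differentiate at $\varepsilon=0$. The result is that the double sum in (3.4) vanishes.

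*Odd $b$.* We first treat influence curves which are conditional expectations. Fix $v>0$ and a compactly supported distribution $L$ symmetric about zero. For $Z\sim(\gamma_v*L)^6$, put

$$
r(y)=\sum_jy_j\,E\,w_j(y+Z).
$$

This function has linear growth. It is invariant because $\sum w_j=0$.

Let $K$ be symmetric about zero, with a density and finite variance. Take $Y\sim K^6$ independent of $Z$, and put $X=Y+Z$. The $X_i$ have distribution $F=\gamma_v*K*L\in\mathcal F$. For $b(x)=E(Y_1\mid X_1=x)$ we have $bF=\gamma_v*(xK)*L$, and

$$
Q(K)=\sum_{i,j}E\,w_j(X)Y_iY_j=\beta(bF,F).
$$

Indeed, $E(Y_iY_j\mid X)=b(X_i)b(X_j)$ for $i\ne j$, while the diagonal terms cancel by (3.3) with $\psi(x)=E(Y_1^2\mid X_1=x)$. By (3.5), $Q(K)\le0$ for all such $K$. Lemma 3.2 now gives

$$
\beta\big(\gamma_v*(xK)*L,\ \gamma_v*K*L\big)=0.\tag{3.6}
$$

We next show that the pairs in (3.6) suffice. Denote moment generating functions by hats. The functions $w_j*\gamma_v^6$ are entire. Expanding them in homogeneous polynomials, we obtain for compactly supported $\nu$ and $G$

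$$
\beta(\gamma_v*\nu,\gamma_v*G)=\sum_{k\ge0}\beta_k(\hat\nu,\hat G).\tag{3.7}
$$

Here $\beta_k$ comes from the terms of degree $k$, and it is a polynomial in finitely many Taylor coefficients of $\hat\nu$ and $\hat G$.

Let $K$ and $L$ have compactly supported symmetric densities. Applying (3.6) to $D_\varepsilon K$ and $D_\varepsilon L$ gives $\sum_k\varepsilon^{k+2}\beta_k(\hat K'\hat L,\hat K\hat L)=0$ for all $\varepsilon>0$. Hence

$$
\beta_k(\hat K'\hat L,\hat K\hat L)=0\quad\text{for every }k .
$$

By Remark 3.1, applied to the uniform density on $[-1,1]$, these are polynomial identities. They therefore hold for all even formal power series $\hat K,\hat L$ with constant term one.

Now let $\nu$ be an odd signed measure and $G$ a symmetric distribution, both compactly supported. Choose the formal series

$$
\hat K(t)=\exp\int_0^t\frac{\hat\nu(u)}{\hat G(u)}\,du,\qquad \hat L=\hat G/\hat K .
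$$

They are even, with constant term one, and they satisfy $\hat K'\hat L=\hat\nu$ and $\hat K\hat L=\hat G$. So every term of (3.7) vanishes.

For any $F\in\mathcal F$ centered at zero and any odd $b\in L^2_0(F)$, the pair $(bF,F)$ is a total variation limit of such pairs $(\gamma_v*\nu,\gamma_v*G)$. Since the $w_j$ are bounded, $\beta(bF,F)=0$. □

**REMARKS 3.2.**

(i) The restriction $m\le6$ enters only through Lemma 3.1. The lattice has eight coordinates, and two are spent in the sign change that removes $x_7+x_8$.

(ii) Equivariance cannot be dropped from Theorem 3.2(i). The kernel
$$S(x)/6-\tfrac12s(x_1,x_2,x_3)\,s(x_4,x_5,x_6)\,x_6$$
has degree six and is unbiased for $\theta$. By the calculation leading to (2.7), its $U$-statistic has the same influence curve as that of (1.1).

## 4. Approach to the information bound

The improvement can be repeated. For faithful kernels $g$ and $h$, let $g\circ h$ be the kernel that applies $g$ to values of $h$ computed from disjoint blocks of arguments. These values are again a sample from $F$, so $g\circ h$ is faithful. Conditioning first on a block and then on one of its members gives

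$$
A_F^{g\circ h}=A_F^hA_F^g.\tag{4.1}
$$

In this way the efficiency of the adaptive estimators can be approached by changing the kernel alone.

**THEOREM 4.1.** *There is a sequence of affine equivariant, faithful, harmless kernels $h_k$ such that*

$$
\lim_{k\to\infty}\sigma^2(T,h_k,F)=1/I(F)
$$

*for every location $L$-functional $T$ and every $F\in\mathcal F(T)$ whose density is absolutely continuous with $I(F)=\int(f')^2/f<\infty$.*

We use a countable family of skewness signs. For $x\in\mathbb R^d$, $d\ge3$, put $t(x)=[\sum(x_i-\bar x)^3]^{1/3}$, taking the real cube root. Let $\zeta(x)$ be the increasing rearrangement of the numbers $(x_i-\bar x)/t(x)$. Enumerate as $s^1,s^2,\dots$ the functions

$$
\operatorname{sgn}t(x)\,\big[2\cdot1\{\zeta(x)\in\Delta\}-1\big],
$$

where $d\ge3$ and $\Delta$ is $\mathbb R^d$ or a rational box. They are set to zero where $t(x)=0$. Take $\theta=0$, and put $\ell=-f'/f$.

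**LEMMA 4.1.** *Let $F$ be as in Theorem 4.1. An odd $b\in L^2_0(F)$ is orthogonal to all the $s_F^j$ if and only if it is a multiple of $\ell$.*

**PROOF.** Since $f'\in L^1$, we may differentiate $\int s(x)\prod f(x_i-c)\,dx=0$ at $c=0$. This gives $\langle\ell,s_F\rangle=0$ for every skewness sign.

Conversely, let $b$ be odd and orthogonal to all the $s^j_F$. A bounded function $g$ which is symmetric in its arguments and satisfies (2.5) equals $\operatorname{sgn}t(x)\,g(\zeta(x))$ a.e. Finite signed measures are determined by their values on rational boxes, so

$$
E\Big[g(X_1,\dots,X_d)\sum_ib(X_i)\Big]=0.\tag{4.2}
$$

By averaging over permutations, (4.2) also holds without symmetry in the arguments.

Let $\tau>0$ be the unique median of $|X_1-X_2|$, and let $u_1+\dots+u_p=0$. Apply (4.2) to

$$
g=\sin\Big(\frac{\tau}{\hat\tau}\sum_{i\le p}u_ix_i\Big),
$$

where $\hat\tau$ is the median of the absolute differences within $N$ further disjoint pairs of arguments. (Put $g=0$ if $\hat\tau=0$.) The terms of (4.2) with $i>p$ vanish by symmetry of $X_1,\dots,X_p$. As $N\to\infty$, $\hat\tau\to\tau$ in probability. Writing $\phi(u)=E\cos uX$ and $\chi(u)=E\,b(X)\sin uX$, we obtain

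$$
\sum_{i=1}^p\chi(u_i)\prod_{j\ne i}\phi(u_j)=0.\tag{4.3}
$$

The case $p=3$ shows that the continuous odd function $\chi/\phi$ is additive near zero. So $\chi(u)=cu\phi(u)$ there. For arbitrary $u$, use (4.3) with $u_1=u$ and $u_2=\dots=u_p=-u/(p-1)$, where $p$ is large. This gives the same equation at $u$. Since $E\,\ell(X)\sin uX=u\phi(u)$, uniqueness of Fourier transforms yields $b=c\ell$. □

**PROOF OF THEOREM 4.1.** The argument is a variant of the method of alternating projections (Halperin, 1962). Let $A_j$ be the self-adjoint contraction (2.7) associated with $s^j$, and put

$$
C_k=A_1\cdots A_kA_k\cdots A_1 .
$$

By (4.1), there is an affine equivariant faithful kernel $h_k$, not depending on $F$, whose operator is the power $C_k^k$. It is harmless by (2.4).

We have $0\le C_{k+1}\le C_k\le\mathrm{Id}$. By (2.8), the fixed space of $C_j$ is the orthogonal complement of $s_F^1,\dots,s_F^j$. Let $\Pi_j$ be the projection on this space, and let $\Pi$ be the strong limit of the $\Pi_j$.

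For $0\le u\le1$ we have $u^{2k}\le[1+k(1-u)]^{-1}$. Also, inversion reverses the order of positive definite operators. So for $k\ge j$,

$$
\|C_k^kb\|^2\le\big\langle[\mathrm{Id}+k(\mathrm{Id}-C_k)]^{-1}b,b\big\rangle\le\big\langle[\mathrm{Id}+k(\mathrm{Id}-C_j)]^{-1}b,b\big\rangle .
$$

By the spectral theorem, the last expression tends to $\|\Pi_jb\|^2$ as $k\to\infty$. On the other hand, $\Pi C_k=\Pi$ gives $\|C_k^kb\|\ge\|\Pi b\|$. Letting $j\to\infty$, we conclude that $\|C_k^kb\|\to\|\Pi b\|$.

Let $b$ be the influence curve of $T$. Both $b$ and the $s_F^j$ are odd, so $\Pi b$ is odd. Lemma 4.1 gives $\Pi b=\langle b,\ell\rangle\ell/I(F)$. Integration by parts and (2.1) give $\langle b,\ell\rangle=\int f\,d\mu=1$. Hence $\|\Pi b\|^2=1/I(F)$. □

## 5. Complements

Only the expansion (2.2) was needed to pass from (2.8) to asymptotic variances. The kernel (1.1) is therefore also harmless for any $M$- or $R$-functional admitting that expansion. It applies as well to statistics that are already generalized. Replacing an arbitrary kernel $g$ by $g\circ h$ leaves $H_F$ unchanged and applies $A_F$ to the influence curve. For example, the Hodges–Lehmann estimator is never made worse, and the proof of Theorem 3.1 shows that it is strictly improved at the Laplace distribution.

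The gain from one application of (1.1) is modest. By (2.8) and (3.1), the variance ratio is about $0.984$ for the median at the normal, and about $0.959$ for the mean at the Laplace. Theorem 4.1 shows that the possible gain is limited only by the information bound, though its kernels are not meant for practical use.

Computing $H_n$ for (1.1) does not require a pass through all 7-tuples. Let $\bar u$ be the average of $s's''$ over pairs of disjoint triples from the sample, and let $u_i$ be the average over pairs whose second triple contains $X_i$. By (2.6), $H_n$ almost surely assigns to $X_i$ the mass

$$
\frac1n+\frac{\bar u-u_i}{2(n-6)} .
$$

By inclusion and exclusion, all these masses can be found in $O(n^3)$ operations. Each lies in $[0,2/n]$, because $h$ is always $x_6$ or $x_7$. A statistic that trims a proportion $\alpha$ from each end therefore still resists any contamination proportion below $\alpha/2$.

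All the comparisons above are asymptotic and assume symmetry. For fixed $n$, no unbiased estimator improves on the mean throughout the normal family. Also, Theorem 3.2 does not exclude a kernel of degree below seven that improves one particular functional, such as the median, while harming others. The least degree for an individual functional is determined here only for the mean.
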